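# The Exact Tuning Threshold of Noise-Blind Sparse Recovery for Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rLASSO minimizes $\|z\|_1+\lambda\|y-Az\|$, where $\|\cdot\|$ is any norm. It recovers all $S$-sparse signals at unknown noise levels precisely when $\lambda$ exceeds a threshold. For random matrices this threshold was known at best up to constant factors. We determine it.

For a Gaussian $M\times N$ matrix, recovery succeeds or fails according to whether the Gaussian measure of one explicit convex body is below or above $(S/N)^S$. The criterion holds for every norm and every $M$, up to a dilation of the body by $1\pm O(1/S+1/\sqrt{\ln(N/S)})$. It also determines the admissible pairs of constants in the robust null space property. For the square root LASSO the threshold stays below $\sqrt{\mathrm eS}$ all the way to the phase transition. Finally, we give an asymptotically exact formula for the least absolute deviation LASSO with random left regular bipartite graphs.

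## 1 Introduction

We want to recover a sparse signal $x\in\mathbb R^N$ from $y=Ax+e\in\mathbb R^M$ without knowing the size of $e$. The square root LASSO [2] and the least absolute deviation LASSO do this. They are the cases $\|\cdot\|_2$ and $\|\cdot\|_1$ of
$$\min_{z\in\mathbb R^N}\ \|z\|_1+\lambda\|y-Az\|.\tag{rLASSO}$$
Petersen and Jung [1] proved that, for every norm, the parameters $\lambda$ giving a stable and robust decoder form an interval $(\tau_1^0,\infty)$. They then asked how to locate $\tau_1^0$.

For Gaussian matrices and the Euclidean norm they bounded $\tau_1^0$ with Gordon's theorem, following [3]. Their bound diverges near $M=10S\ln(N/S)$, which led them to propose $\lambda\asymp\sqrt M$ or $\lambda\asymp\sqrt{MS}$ when measurements are scarce. For $\ell_p$-norms, Dirksen, Lecué and Rauhut [4] obtained robust null space constants of the right order. Without noise, Donoho and Tanner [5] showed that $(2\mathrm e+o(1))S\ln(N/S)$ measurements suffice for basis pursuit, and Xu and Hassibi [6] bounded the stableness constant. Exact asymptotics for regularized estimators are known for one fixed signal, see for instance [7]. They rely on convexity and do not apply to a guarantee for all sparse signals at once.

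For random left regular bipartite graphs, the guarantees in [1,8,9] require lossless expansion and give only upper bounds on $\tau_1^0$. The experiments in [1] show a dependence of the tuning on $S$ that these bounds do not capture, and a finer analysis was left open there.

### Our Contribution

We prove a two-sided, non-asymptotic criterion for the robust null space property of Gaussian matrices with respect to an arbitrary norm. We evaluate it for the $\ell_p$-norms with $p<\infty$. For the Euclidean norm it shows that the robustness constant does not diverge at the phase transition, and that there is no trade-off between the stableness and robustness constants. We then determine the threshold for random left regular graphs of degree $D\gg\ln(N/S)$, including the range where they are not lossless expanders.

The results become exact as $S$ and $N/S$ tend to infinity. They identify the admissible tuning parameters, but not the one that minimizes the estimation error.

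## 2 Preliminaries

We write $L:=\ln(N/S)$, and $v_T$ for the restriction of $v$ to $T\subseteq[N]$. The unit balls of $\|\cdot\|$ and $\|\cdot\|_2$ in $\mathbb R^M$ are $\mathcal B$ and $\mathcal B_2$. A symmetric convex body $K$ has norm $\|\cdot\|_K$ and support function $h_K$.

The standard Gaussian measure is $\gamma$, and $g$ has law $\gamma$. The Gaussian width of $W$ is $\ell(W):=\mathbb E\sup_{w\in W}\langle g,w\rangle$. For a real random variable $Y$, $\mathrm{KL}(Y)$ is the relative entropy of its law with respect to $\gamma$. By w.h.p. we mean with probability tending to one.

A map $Q$ is a stable robust decoder (SRD) of order $S$ if there are constants $C_1,C_2$ with
$$\|Q(y)-x\|_1\le C_1\min_{|T|\le S}\|x_{T^c}\|_1+C_2\|y-Ax\|\quad\text{for all }x,y.$$
The matrix $A$ has the $\ell_q$-robust null space property ($\ell_q$-RNSP) of order $S$ with constants $\rho<1$ and $\tau$ if
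$$\|v_T\|_q\le\rho S^{\frac1q-1}\|v_{T^c}\|_1+\tau\|Av\|\quad\text{for all }v\text{ and }|T|\le S.$$

**Proposition 2.1** ([1, Theorem 3.8 and Corollary 3.10]). *Given $A$, $S$ and $\|\cdot\|$, there is $\tau_1^0\in(0,\infty]$ such that the following are equivalent.*

1. *$\lambda>\tau_1^0$.*
2. *Every selection of minimizers of rLASSO is an SRD of order $S$.*
3. *Every $S$-sparse $x$ is the unique minimizer for $y=Ax$.*
4. *$\|v_T\|_1<\|v_{T^c}\|_1+\lambda\|Av\|$ for all $v\ne0$ and $|T|\le S$.*

## 3 Theoretic Results for Arbitrary Norms

**Theorem 3.1** (Exact criterion for the RNSP). *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,M^{-1})$ entries, and let $\|\cdot\|$ be any norm on $\mathbb R^M$. Let $C(S^{-1}+L^{-1/2})\le\varepsilon\le\frac12$, $\rho\in[L^{-1},1]$ and $\tau>0$, and set*
$$K:=\operatorname{conv}\Big(\frac{\sqrt M}{\tau}\,\mathcal B\ \cup\ \frac{\sqrt{2SL}}{\rho}\,\mathcal B_2\Big).$$
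*Then the following holds with probability at least $1-2\exp(-\varepsilon^2SL/64)$.*

1. *If $\gamma((1+\varepsilon)K)\le(S/N)^S$, then*
$$\|v_T\|_2<\rho S^{-1/2}\|v_{T^c}\|_1+\tau\|Av\|\quad\text{for all }v\ne0\text{ and }|T|\le S.\tag{1}$$
2. *If $\gamma((1-\varepsilon)K)\ge(S/N)^S$, then the reverse strict inequality holds for some $T$ with $|T|=S$ and some $v$ that is constant on $T$.*

The proof is given in Section 5. Since the vector in part 2 is constant on $T$, the same criterion decides the $\ell_q$-RNSP with constants $\rho<1$ and $\tau S^{1/q-1/2}$ for every $q\in[1,2]$. Taking $\rho=1$ and $\tau=\lambda/\sqrt S$, Proposition 2.1 gives the tuning threshold.

**Corollary 3.2** (Exact criterion for rLASSO). *In the setting of Theorem 3.1 let*
$$K_\lambda:=\sqrt S\,\operatorname{conv}\big(\lambda^{-1}\sqrt M\,\mathcal B\ \cup\ \sqrt{2L}\,\mathcal B_2\big).$$
*With the same probability, $\gamma((1+\varepsilon)K_\lambda)\le(S/N)^S$ implies $\lambda>\tau_1^0$, and $\gamma((1-\varepsilon)K_\lambda)\ge(S/N)^S$ implies $\lambda\le\tau_1^0$.*

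The two balls correspond to two ways of explaining a measurement incorrectly: as noise, or as the image of a vector with many small entries. The number $(N/S)^S$ counts the supports, up to a factor $\mathrm e^{O(S)}$.

## 4 Calculating the Tuning Parameter

In this section $S\to\infty$, $L\to\infty$ and $M/(SL)\to c$. We set $\kappa:=\sqrt{2/c}$.

### 4.1 Gaussian Measurements

Let $A$ be as in Theorem 3.1.

**Corollary 4.1** (Square root LASSO). *Let $\|\cdot\|=\|\cdot\|_2$ and $c\in(2\mathrm e,\infty)$, and let $u\in(0,1)$ solve $u-1-\ln u=2/c$. Fix $\rho\in(0,1)$ and $\tau>0$. Then w.h.p. $A$ has the $\ell_2$-RNSP with these constants if*
$$\rho>\kappa/\sqrt u\quad\text{and}\quad\tau>1/\sqrt u,$$
*and w.h.p. it does not if one of these inequalities is strictly reversed. Moreover, $\tau_1^0/\sqrt S\to1/\sqrt u$ in probability.*

For $c>2\mathrm e$ we have $u>1/\mathrm e$ and $u>2/c$. Hence both
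$$\lambda=\sqrt{\mathrm eS}\qquad\text{and}\qquad\lambda=\sqrt{\frac{M}{2\ln(N/M)}}$$
work for every $c>2\mathrm e$, and the second choice does not involve $S$. Letting $c\downarrow2\mathrm e$ shows that neither can be lowered by a constant factor. At $c=10$, where the bound of [1, Proposition 4.3] is infinite, the true threshold is about $1.42\sqrt S$.

For the other $\ell_p$-norms both balls in $K_\lambda$ can matter.

**Definition 4.2.** For $p\in[1,\infty)$ let
$$\sigma_p(c):=\inf\Big\{\frac{\|Y_1\|_{L^p}}{1-\|Y_2\|_{L^2}/\kappa}\ :\ \mathrm{KL}(Y_1+Y_2)\le\frac1c,\ \ \|Y_2\|_{L^2}<\kappa\Big\},$$
where $(Y_1,Y_2)$ runs over pairs of real random variables.

**Theorem 4.3** ($p$th root LASSO). *Let $\|\cdot\|=\|\cdot\|_p$ and $c\in(2\mathrm e,\infty)$. Then $\sigma_p(c)>0$ and*
$$\frac{\tau_1^0}{S^{1/2}M^{1/2-1/p}}\to\frac1{\sigma_p(c)}\quad\text{in probability.}$$

Both results are proven in Subsection 6.1.

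For $p=1$ the formula simplifies when $c\ge4\pi$. Talagrand's transport inequality shows that $\mathrm{KL}(Y)\le1/c$ implies $\mathbb E|Y|\ge\sqrt{2/\pi}-\kappa\ge\kappa$. By the triangle inequality $Y_2=0$ is then optimal, so $\sigma_1(c)=\inf\{\mathbb E|Y|:\mathrm{KL}(Y)\le1/c\}$. In particular, $\sigma_1(c)\to\sigma_1(\infty):=\sqrt{2/\pi}$ as $c\to\infty$.

### 4.2 Random Walk Matrices of Left Regular Bipartite Graphs

Let $B\in\{0,1\}^{M\times N}$ have independent columns, each uniformly distributed among the vectors with exactly $D$ ones, and let $A:=B/D$. We define the load and an associated function by
$$\mu:=\frac{SD}M,\qquad\chi(\mu):=\mathrm e^{-\mu}\big(I_0(\mu)+I_1(\mu)\big),$$
where $I_0,I_1$ are the modified Bessel functions.

**Theorem 4.4** (Least absolute deviation LASSO). *Let $\|\cdot\|=\|\cdot\|_1$ and $c\in(2\mathrm e,\infty]$. Assume $D/L\to\infty$, $\ln D=o(L)$ and $D=o(M)$. Then*
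$$\chi(\mu)\,\tau_1^0\to\frac{\sqrt{2/\pi}}{\sigma_1(c)}\quad\text{in probability.}$$

The proof is given in Subsection 6.2. The function $1/\chi$ increases from $1$ and grows like $\sqrt{\pi\mu/2}$. So in this regime a constant tuning parameter is possible exactly when the load is bounded. The choice $\lambda=3$ from [1] works up to $\mu\approx5.5$ and fails beyond it.

## 5 Proofs of Section 3

We use three classical facts.

* A $\Lambda$-Lipschitz function of $g$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-t^2/(2\Lambda^2))$.
* Marginals of log-concave functions are log-concave (Prékopa). In particular, $t\mapsto\ln\gamma(K_1+tK_2)$ is concave for convex $K_1,K_2$.
* If $G$ is a standard Gaussian matrix and $W,\mathcal U$ are compact subsets of the unit spheres, then Gordon's inequality [10] gives
$$\mathbb E\min_{w\in W}\max_{z\in\mathcal U}\langle w,Gz\rangle\ge\ell(\mathcal U)-\ell(W).\tag{2}$$

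Set $G:=\sqrt MA$, $K_0:=\tau^{-1}\sqrt M\,\mathcal B$ and $r:=\sqrt{2SL}/\rho$. Then $\|Gv\|_{K_0}=\tau\|Av\|$ and $K=\operatorname{conv}(K_0\cup r\mathcal B_2)$. The norm $\|\cdot\|_K$ is $r^{-1}$-Lipschitz and $r^2\ge2SL$. Therefore
$$\gamma(tK)\ge\mathrm e^{-SL}\quad\Longrightarrow\quad\mathbb E\|g\|_K\le t+1.\tag{3}$$
By choosing $C$ large we may assume that $S$ and $L$ are large.

### 5.1 Proof of Theorem 3.1, Part 1

As in Cai and Zhang [11], we split $v_{T^c}$ into large entries and a convex combination of sparse vectors. The main point is to choose the splitting level from the slope of a Gaussian volume function. With this choice the union bound loses nothing to leading order.

**Step 1: Normalization.** Decreasing $\tau$ strengthens (1), so we may assume $\gamma((1+\varepsilon)K)=\mathrm e^{-SL}$. By (3), $\mathbb E\|g\|_K\le5/2$, and hence $\gamma(5K)\ge1/2$. Put $\delta:=\varepsilon/10$. Convexity of $t\mapsto-\ln\gamma(tK)$ at the points $1+5\delta<1+\varepsilon<5$ gives
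$$-\ln\gamma((1+5\delta)K)\ge SL+\tfrac\varepsilon8(SL-\ln2)\ge(1+\delta)SL.\tag{4}$$

Let $k_0:=\lceil2S/\delta\rceil$. Choose a $\frac12$-net in the unit sphere of each coordinate subspace of dimension $\min\{N,S+k_0\}$. Together these nets have at most $\mathrm e^{2(S+k_0)L}$ points. With probability at least $1-\mathrm e^{-SL}$, all of them satisfy $\|Gx\|_K\le5/2+\sqrt{8/\delta}$. On this event
$$\|Gx\|_K\le2\delta^{-1}\|x\|_2\quad\text{for all }(S+k_0)\text{-sparse }x.\tag{5}$$

**Step 2: The splitting level.** For each multiple $\alpha$ of $\delta$ in $(0,1+\delta]$ define
$$\mathcal C_\alpha:=(1+\delta-\alpha)K_0+\delta K,\qquad U(y):=\frac{\operatorname{dist}(y,\mathcal C_\alpha)}{(1+\delta)\alpha r},\qquad F(s):=\ln\gamma(U^2\le s),$$
where the distance is Euclidean. The function $F$ is nondecreasing and concave in $\sqrt s$, hence concave in $s$. Since $\{U\le1\}\subseteq(1+5\delta)K$, inequality (4) yields a number $\beta\ge0$ with
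$$F(s)\le-(1+\delta)SL+\beta(s-1)\quad\text{for all }s\ge0.$$

Set $L':=(1+\delta)^2L$ and $k=k(\alpha):=\min\{k_0,\lfloor\beta/L'\rfloor+2\}$. We claim that
$$F(s)\le-(1+\delta)SL+L'+\delta kL+(k-1)L'(s-1).$$
For $s\le1$ this follows from $\beta\ge(k-2)L'$. For $s\ge1$ and $k<k_0$ it follows from $\beta\le(k-1)L'$. For $s\ge1$ and $k=k_0$ the right hand side is nonnegative, while $F\le0$. Integrating the claim gives
$$\mathbb E\,\mathrm e^{-kL'U(g)^2}=\int_0^\infty kL'\,\mathrm e^{-kL's+F(s)}\,ds\le k\exp\big(3L-(1+\delta)(S+k)L\big).\tag{6}$$

**Step 3: Discretizing a counterexample.** For every $H\subseteq[N]$ fix a $\delta^2/2$-net of the unit sphere of $\mathbb R^H$ with at most $(5/\delta^2)^{|H|}$ points.

Suppose that (5) holds and (1) fails. We may assume $|T|=S$ and $\|v_T\|_2=1$. For one of the numbers $\alpha$ above,
$$\rho S^{-1/2}\|v_{T^c}\|_1\le\alpha\quad\text{and}\quad\|Gv\|_{K_0}\le1+\delta-\alpha.$$
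With $k=k(\alpha)$ put
$$h:=\frac{\alpha\sqrt S}{\rho k},\qquad H:=T\cup\{j:|v_j|>h\},\qquad z:=\frac{v_{H^c}}{\|v_H\|_2}.$$
Since $\|v_{T^c}\|_1\le kh$ and $\|v_H\|_2\ge1$, we have $\|z\|_\infty\le h$ and $\|z\|_1\le(S+k-|H|)h$. Thus $z/h$ is a convex combination of vectors $\xi\in\{0,\pm1\}^{H^c}$ with $|H|+|\operatorname{supp}\xi|\le S+k$.

Let $x$ be a net point closest to $v_H/\|v_H\|_2$. By (5), $Gx+Gz\in\mathcal C_\alpha$. Let $w$ be the unit vector pointing from the nearest point of $\mathcal C_\alpha$ to $Gx$, or a fixed unit vector if $Gx\in\mathcal C_\alpha$. Convexity gives $\operatorname{dist}(Gx,\mathcal C_\alpha)\le|\langle w,Gz\rangle|$. Hence some $\xi$ as above satisfies
$$h\langle w,G\xi\rangle\ge\operatorname{dist}(Gx,\mathcal C_\alpha).\tag{7}$$

**Step 4: Union bound.** Fix $\alpha,H,x,\xi$. The vector $Gx$ is standard Gaussian. Conditionally on it, $\langle w,G\xi\rangle$ is a centered Gaussian of variance at most $k$. So (7) has probability at most
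$$\mathbb E\exp\Big(-\frac{\operatorname{dist}(g,\mathcal C_\alpha)^2}{2kh^2}\Big)=\mathbb E\,\mathrm e^{-kL'U(g)^2}.$$
There are at most $2/\delta$ values of $\alpha$, and for each at most $(20\mathrm e\,\delta^{-2}N/S)^{S+k}$ triples $(H,x,\xi)$. By (6) the total probability is at most
$$\frac2\delta\,\mathrm e^{3L}\max_{k\ge1}\,k\big(20\mathrm e\,\delta^{-2}\mathrm e^{-\delta L}\big)^{S+k}\le\mathrm e^{-\delta SL/4}.$$
Here we used that $\delta S$ and $\delta\sqrt L$ are at least $C/10$. ∎

### 5.2 Proof of Theorem 3.1, Part 2

Ordinary hypercontractivity is too weak for the second moment computation below. For symmetric convex sets it improves, by the logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [12] and the classical argument of Gross.

**Lemma 5.1.** *Let $E\subseteq\mathbb R^M$ be a symmetric convex body, let $g'$ be an independent copy of $g$, and let $a\in[0,1]$. Then*
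$$\mathbb P\big[g\in E,\ ag+\sqrt{1-a^2}\,g'\in E\big]\le\gamma(E)^{2/(1+a^2)}\le\gamma(E)^{2-a}.$$

*Proof.* By [12, Theorem 1], a centered probability measure $f\,d\gamma$ with Poincaré constant at most one obeys
$$\operatorname{Ent}_\gamma(f)\le\frac14\int\frac{\|\nabla f\|_2^2}f\,d\gamma.\tag{8}$$
By the Brascamp–Lieb inequality and homogeneity, (8) holds for smooth, positive, even, log-concave $f$.

The cases $a\in\{0,1\}$ are trivial. Otherwise let $f_t:=P_t\mathbf 1_E$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. All positive powers of $f_t$ are even and log-concave. For $p=p(t):=1+a^2\mathrm e^{4t}$ we have $p'=4(p-1)$, so (8) gives
$$\frac d{dt}\ln\|f_t\|_{L^p(\gamma)}=\frac{p'\operatorname{Ent}_\gamma(f_t^p)-(p-1)\int\|\nabla f_t^p\|_2^2\,f_t^{-p}\,d\gamma}{p^2\int f_t^p\,d\gamma}\le0.$$
When $\mathrm e^{-2t}=a$ we have $p=2$, and $\|f_t\|_{L^2(\gamma)}^2$ is the probability in question. This proves the first inequality. The second follows from $2-(2-a)(1+a^2)=a(1-a)^2\ge0$. ∎

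**Step 1: The large entries.** We boost a second moment bound by concentration, a device due to Frieze [13]. Reserve $S$ disjoint groups of $m:=\lfloor N/(2S)\rfloor$ columns. Let $\mathcal X$ consist of the $m^S$ vectors $S^{-1/2}\mathbf 1_T$ where $T$ contains one index from each group. Let $Z$ count the $x\in\mathcal X$ with $Gx\in(1-\varepsilon)K$, and put $\gamma_0:=\gamma((1-\varepsilon)K)\ge(S/N)^S$.

Two sets with $j$ common indices give Gaussian vectors with correlation $j/S$. By Lemma 5.1,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j=0}^S\binom Sjm^{-j}\gamma_0^{-j/S}\le4^S.$$
So $R:=\min_{x\in\mathcal X}\|Gx\|_K$ is at most $1-\varepsilon$ with probability at least $4^{-S}$. Since $R$ is $r^{-1}$-Lipschitz in $G$, it follows that $\mathbb ER\le1-\varepsilon+\sqrt{(\ln4)/L}\le1-3\varepsilon/4$. Therefore
$$\mathbb P[R\le1-\varepsilon/2]\ge1-\mathrm e^{-\varepsilon^2SL/16}.\tag{9}$$

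**Step 2: The small entries.** We prove a version of the quotient property [14] that is relative to $K_0$, and therefore needs no upper bound on $M$. Let $\mathcal Z$ be the $\ell_1$-ball of radius $\sqrt S/\rho$ on the remaining coordinates, of which there are at least $N/2$. We claim that
$$(1-\varepsilon/4)K\subseteq\operatorname{conv}(K_0\cup G\mathcal Z)\tag{10}$$
with probability at least $1-\mathrm e^{-\varepsilon^2SL/64}$.

For unit vectors $w$ we have $h_K(w)=\max\{h_{K_0}(w),r\}$. So it suffices to show $h_{G\mathcal Z}\ge(1-\varepsilon/4)r$ on
$$W:=\{w:\|w\|_2=1,\ h_{K_0}(w)\le r\},$$
which we may assume to be nonempty. On $W$ we have $h_K=r$. Thus (3) gives $\ell(W)\le r\,\mathbb E\|g\|_K\le2r$.

Let $k:=\lceil SL^4\rceil$, and let $\mathcal U$ consist of the vectors $k^{-1/2}\mathbf 1_I$, where $I$ is a set of $k$ remaining coordinates. Taking maxima in $k$ disjoint groups of size $\lfloor N/(2k)\rfloor$ shows $\ell(\mathcal U)\ge\sqrt k\,(\sqrt{2L}-O(1))$. Also $2r\le\sqrt k$, because $\rho\ge1/L$. By (2), the variable
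$$R':=\frac{\sqrt S}{\rho\sqrt k}\min_{w\in W}\max_{z\in\mathcal U}\langle w,Gz\rangle\le\min_{w\in W}h_{G\mathcal Z}(w)$$
has mean at least $(1-O(L^{-1/2}))r\ge(1-\varepsilon/8)r$. Its Lipschitz constant is at most $r/\sqrt{2kL}$, so concentration proves the claim.

**Step 3: Conclusion.** On the events in (9) and (10) there are $x\in\mathcal X$, $s<1$, $\alpha\in[0,1]$ and $z\in\mathcal Z$ with $Gx-s\alpha Gz\in s(1-\alpha)K_0$. For $v:=x-s\alpha z$ and $T:=\operatorname{supp}x$ we obtain
$$\rho S^{-1/2}\|v_{T^c}\|_1+\tau\|Av\|\le s<1=\|v_T\|_2.\qquad∎$$

## 6 Proofs of Section 4

### 6.1 Proofs of Subsection 4.1

*Proof of Corollary 4.1.* Here $K$ is a Euclidean ball of radius $(\max\{1/\tau,\kappa/\rho\}+o(1))\sqrt M$. For $x\in(0,1)$, Cramér's theorem gives
$$\gamma(\sqrt{xM}\,\mathcal B_2)=\exp\big(-\tfrac M2(x-1-\ln x+o(1))\big).$$
Compare this with $(S/N)^S=\exp(-M/c+o(M))$ and apply Theorem 3.1 with a small fixed $\varepsilon$. The last claim follows from Corollary 3.2, since $\kappa<\sqrt u$ for $c>2\mathrm e$. ∎

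For $a,b>0$, $s,t\ge0$ and a scalar standard Gaussian $g$ define
$$J(a,b):=\inf\{\mathrm{KL}(Y_1+Y_2):\mathbb E|Y_1|^p\le a,\ \mathbb EY_2^2\le b\},$$
$$\varphi(y):=\min_{z\in\mathbb R}\big(s|y-z|^p+tz^2\big),\qquad\Gamma(s,t):=-\ln\mathbb E\,\mathrm e^{-\varphi(g)}.$$

**Lemma 6.1.** *Let $c\in(2\mathrm e,\infty)$.*

1. *If $J(a,b)>0$, there are $s,t>0$ with $\Gamma(s,t)=J(a,b)+sa+tb$. For $p=1$, let $Y$ have $\gamma$-density proportional to $\mathrm e^{-\varphi}$, and let $\zeta$ be the projection onto $[-\frac s{2t},\frac s{2t}]$. Then $\mathbb E|Y-\zeta(Y)|=a$, $\mathbb E\zeta(Y)^2=b$ and $\mathrm{KL}(Y)=J(a,b)$.*
2. *We have $\sigma_p(c)>0$. For $0<\sigma<\sigma_p(c)$ there is a finite set of pairs $(a,b)$ with $J(a,b)>1/c$ such that, for every $\alpha\in[0,1]$, one of them satisfies $a^{1/p}>(1-\alpha)\sigma$ and $\sqrt b>\alpha\kappa$.*
3. *For $\sigma>\sigma_p(c)$ there are $a,b>0$ with $a^{1/p}/\sigma+\sqrt b/\kappa<1$ and $0<J(a,b)<1/c$.*

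*Proof.* (1) The function $J$ is finite and nonincreasing, and taking mixtures shows that it is convex. The Gibbs variational principle gives
$$\Gamma(s,t)=\inf_{a,b}\big(J(a,b)+sa+tb\big).$$
Let $(-s,-t)$ be a subgradient of $J$ at $(a,b)$. Then the infimum is attained at $(a,b)$. We have $s,t>0$, because $\Gamma$ vanishes when $st=0$. For $p=1$, the function $\Gamma$ is differentiable with gradient $(\mathbb E|Y-\zeta(Y)|,\mathbb E\zeta(Y)^2)$. This gradient must equal $(a,b)$, and then $\mathrm{KL}(Y)=\Gamma(s,t)-\mathbb E\varphi(Y)=J(a,b)$.

(2) No pair satisfies
$$\mathrm{KL}(Y_1+Y_2)\le1/c,\qquad\|Y_1\|_{L^p}\le(1-\alpha)\sigma,\qquad\|Y_2\|_{L^2}\le\alpha\kappa.$$
For $\alpha<1$ this is the definition of $\sigma_p(c)$. For $\alpha=1$ it holds for every $\sigma$, because $\mathbb EY^2\le2/c$ forces $\mathrm{KL}(Y)\ge\frac12(\frac2c-1+\ln\frac c2)>\frac1c$.

By tightness and weak lower semicontinuity of moments and entropy, $J(a,b)>1/c$ whenever $a^{1/p}$ and $\sqrt b$ are slightly larger than $(1-\alpha)\sigma$ and $\alpha\kappa$. The case $\alpha=1$ gives $\sigma_p(c)>0$. Compactness of $[0,1]$ gives the finite set.

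(3) By definition, some $a,b>0$ satisfy the first inequality and $J(a,b)\le1/c$. Since $J$ is convex and vanishes for large $a$, a small increase of $a$ makes $J<1/c$. If now $J=0$, shrink $a$ and $b$, using that $J$ is continuous and tends to infinity at $(0,0)$. ∎

*Proof of Theorem 4.3.* For $\lambda=S^{1/2}M^{1/2-1/p}/\sigma$, the body $K_\lambda$ is the convex hull of $\sigma M^{1/p}\mathcal B$ and $(\kappa+o(1))\sqrt M\,\mathcal B_2$.

Let $\sigma<\sigma_p(c)$. For small $\varepsilon$, part 2 of Lemma 6.1 covers $(1+\varepsilon)K_\lambda$ by finitely many sets
$$\{y'+y'':\|y'\|_p^p\le aM,\ \|y''\|_2^2\le bM\}\quad\text{with }J(a,b)>1/c.$$
On such a set $\sum_i\varphi(y_i)\le(sa+tb)M$. By Markov's inequality and part 1, its measure is at most $\mathrm e^{-MJ(a,b)}$. Corollary 3.2 gives $\lambda>\tau_1^0$ w.h.p.

Let $\sigma>\sigma_p(c)$. Part 3 provides a pair $(Y_1,Y_2)$ with $\mathrm{KL}(Y_1+Y_2)<1/c$ and moments at most $a,b$. Let $\mathcal Q$ be the law of $M$ independent copies of $Y_1+Y_2$, and let $E:=(1-\varepsilon)K_\lambda$. For small $\varepsilon$ the law of large numbers gives $\mathcal Q(E)\to1$. The entropy inequality
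$$\mathcal Q(E)\ln(1/\gamma(E))\le M\,\mathrm{KL}(Y_1+Y_2)+\ln2$$
shows that eventually $\gamma(E)\ge(S/N)^S$. Hence $\lambda\le\tau_1^0$ w.h.p. ∎

### 6.2 Proofs of Subsection 4.2

We work under the assumptions of Theorem 4.4. Let $\nu:=D/M$, and let $X\in\{0,1\}^{M\times N}$ have independent Bernoulli($\nu$) entries. We use three devices.

* **Conditioning.** A column of $X$ has exactly $D$ ones with probability $\Omega(D^{-1/2})$. So replacing $n$ columns of $B$ by columns of $X$ in an upper bound for a probability costs a factor $\mathrm e^{O(n\ln D)}$.
* **Coupling.** Adding or deleting ones at random turns $X$ into $B$. The columns then satisfy $\|B_j-X_j\|_1=|\,\|X_j\|_1-D\,|$.
* **Rounding.** Round the entries of $v$ independently and without bias to neighboring multiples of $\delta$. The result $x$ satisfies $\mathbb E|x_j|=|v_j|$ and $\operatorname{Var}x_j\le\delta|v_j|$. Hence $\mathbb E\|B(x-v)\|_2^2\le\delta D\|v\|_1$, and with probability at least $3/4$,
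$$\|B(x-v)\|_1\le2\sqrt{\delta DM\|v\|_1}.\tag{11}$$

**Lemma 6.2.** *For $\theta\in(0,\frac12)$ let $\varepsilon_\theta:=4^{-1-1/\theta}$. Suppose $1\le n\le\varepsilon_\theta M/D$ and $\ln(N/n)=o(D)$. Then w.h.p. every $v$, with $U$ the set of its $n$ largest entries in modulus, satisfies*
$$\|Av\|_1\ge\|v_U\|_1+\|Av_{U^c}\|_1-6\theta\|v\|_1.$$

*Proof.* Expose the ones in $j\le2n$ columns one at a time. Each falls into an already used row with probability at most $2jD/M$. So the probability that some $j\le2n$ columns meet fewer than $(1-\theta)jD$ rows is at most
$$\sum_{j\le2n}\Big(\frac{\mathrm eN}j\Big)^j2^{jD}\Big(\frac{2jD}M\Big)^{\theta jD}\le\sum_{j\ge1}\Big(\frac{\mathrm eN}{2n}2^{-D}\Big)^j\to0.$$
Let $R$ be the set of rows met by $U$. Under this expansion property, the standard estimates of [8], see also [15, Chapter 13], give
$$\|Av_U\|_1\ge(1-2\theta)\|v_U\|_1\quad\text{and}\quad\|(Av_{U^c})_R\|_1\le2\theta\|v\|_1.$$
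Insert these into $\|Av\|_1\ge\|Av_U\|_1+\|Av_{U^c}\|_1-2\|(Av_{U^c})_R\|_1$. ∎

**Proposition 6.3** (Bounded load). *Let $S'\le S$ satisfy $S'\nu\to\mu_0\in(0,\infty)$ and $\ln(N/S')=o(D)$. For every $\eta>0$, w.h.p.*
$$\chi(\mu_0)\|v_T\|_1\le\|Av\|_1+\eta\|v\|_1\quad\text{for all }v\text{ and }|T|=S'.$$

*Proof.* Normalize $\|v\|_1=S'$ and apply Lemma 6.2 with small $\theta$ and $n=\lfloor\varepsilon_\theta M/D\rfloor$. Since $\chi\le1$, it remains to prove the inequality, with additive error $\eta S'/2$, for vectors with $\|v\|_1\le S'$ and $\|v\|_\infty\le S'/n=O(1)$.

By (11) and Chebyshev's inequality, some rounding $x$ of such a vector changes $\|Av\|_1$ by $O(\sqrt\delta S')$, and changes $\|v\|_1$ and $\|v_T\|_1$ by $o(S')$. There are $\exp(O(S'\ln(N/S')))=\mathrm e^{o(M)}$ possible vectors $x$. Conditioning also costs only $\mathrm e^{o(M)}$.

For fixed $x$, the variables $|(Xx)_i|$ are independent and nonnegative with bounded second moments. Their average falls $\delta$ below its mean with probability $\mathrm e^{-\Omega(M)}$. As $\delta$ is arbitrary, it suffices to show
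$$\mathbb E|(Xx)_1|\ge\mu_0\chi(\mu_0)\|x_T\|_1/S'-o(1).$$

Replacing the Bernoulli variables by Poisson variables changes the left hand side by at most $\nu^2\|x\|_1=o(1)$. The resulting sum has a characteristic function of modulus at most
$$\exp\Big(-\nu\sum_{j\in T}(1-\cos\omega x_j)\Big).$$
This is the characteristic function of $\sum_{j\in T}|x_j|\xi_j$, where the $\xi_j$ are independent differences of two independent Poisson($\nu/2$) variables. From $\mathbb E|Z|=\frac1\pi\int_{\mathbb R}(1-\mathbb E\cos\omega Z)\,\omega^{-2}d\omega$, followed by averaging over permutations of $T$, we get
$$\mathbb E|(Xx)_1|+o(1)\ge\mathbb E\Big|\sum_{j\in T}|x_j|\xi_j\Big|\ge\frac{\|x_T\|_1}{S'}\,\mathbb E\Big|\sum_{j\in T}\xi_j\Big|.$$
The last expectation tends to $2\mathrm e^{-\mu_0}\sum_{k\ge1}kI_k(\mu_0)=\mu_0\chi(\mu_0)$. ∎

If $c<\infty$, then $\mu\to\infty$. The next two propositions treat this case.

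**Proposition 6.4.** *If $c<\infty$ and $0<\sigma<\sigma_1(c)$, then w.h.p. $\tau_1^0<\sqrt\mu/\sigma$.*

*Proof.* Otherwise there are $v$, $|T|=S$ and $\alpha\in[0,1]$ with
$$\|v_T\|_1=S,\qquad\|v_{T^c}\|_1=\alpha S,\qquad\|Bv\|_1\le(1-\alpha)\sigma M\sqrt\mu.$$
In particular $\|Av\|_1=o(S)$. By Proposition 6.3 with $S'=\lfloor M/D\rfloor$, w.h.p. the $S'$ largest entries of every such $v$ have mass $o(S)$. All its other entries are then $o(\mu)$, uniformly in $v$.

*Discretization.* Choose $(a,b)$ by part 2 of Lemma 6.1 and $(s,t)$ by part 1. Put
$$\bar\alpha:=\sqrt b/\kappa,\qquad h:=\frac1{2t\bar\alpha},\qquad k:=\lceil2t\bar\alpha^2S\rceil,\qquad H:=T\cup\{j:|v_j|>h\}.$$
Round $v_H$ to a vector $x$ obeying (11), and round $\nu\sum_{j\notin H}v_j$ to an integer $y_0$. Set $y:=(Bx+y_0\mathbf 1)/\sqrt\mu$ and $w_i:=\varphi'(y_i)$. Then $|w_i|\le s$ and $\varphi(y_i)=w_iy_i-w_i^2/(4t)$.

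Decompose $v_{H^c}/h$ as in Step 3 of Subsection 5.1. We find $\xi\in\{0,\pm1\}^{H^c}$ with $|H|+|\operatorname{supp}\xi|\le S+k$ and
$$\Big\langle w,\ y+\frac h{\sqrt\mu}(B-\nu\mathbf 1\mathbf 1^T)\xi\Big\rangle\le s(a+4\sqrt\delta)M.\tag{12}$$
The number of possible tuples $(H,x,y_0,\xi)$ is at most $\exp(M(1/c+tb+o(1)))$.

*Probability of (12).* Fix a tuple and replace $B$ by $X$. This costs $\mathrm e^{o(M)}$, since $\ln D=o(L)$. Conditionally on $y_i$,
$$\mathbb E\exp\Big(-\frac{w_ih}{\sqrt\mu}\sum_j\xi_j(X_{ij}-\nu)\Big)\le\exp\Big(\frac{w_i^2}{4t}+o(1)\Big).$$
Markov's inequality therefore bounds the probability of (12) by
$$\exp\big(M(sa+4s\sqrt\delta+o(1))\big)\,\big(\mathbb E\,\mathrm e^{-\varphi(y_1)}\big)^M.$$

We claim $\mathbb E\,\mathrm e^{-\varphi(y_1)}\le\mathbb E\,\mathrm e^{-\varphi((1-4\delta)g)}+o(1)$. There are two cases.

Suppose that the entries of $x_T$ of modulus at most $\mu^{1/4}$ have mass at least $(1-3\delta)S$. By the Berry–Esseen theorem, their contribution to $y_1$ is within Kolmogorov distance $o(1)$ of a Gaussian of variance at least $(1-4\delta)^2$. Condition on the other summands. Since $\mathrm e^{-\varphi}$ is bounded, even and unimodal, the claim follows.

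Otherwise, entries of modulus between $\mu^{1/4}$ and $o(\mu)$ have mass at least $\delta S$. For every fixed $R$, the Kolmogorov–Rogozin–Esseen inequality [16] then gives
$$\mathbb P[|y_1|\le R]=O\Big(\Big(\nu\sum_j\min\Big\{1,\frac{x_j^2}{\mu R^2}\Big\}\Big)^{-1/2}\Big)=o(1).$$
So the expectation tends to zero, and the claim holds again.

By the claim, the exponential rate of the union bound tends, as $\delta\to0$, to at most
$$1/c+tb+sa-\Gamma(s,t)=1/c-J(a,b)<0.$$
Only finitely many pairs $(a,b)$ occur, so one small $\delta$ works for all of them. ∎

For the converse we replace Lemma 5.1 by a planting argument, adapted from Mossel, Niles-Weed, Sun and Zadik [17].

**Lemma 6.5.** *Let $P$ be a law on a finite set, and consider $n$ independent groups of $m$ independent samples from $P$. Let $Y=(Y_1,\dots,Y_n)$ have marginal densities $f_I$ with respect to $P^{\otimes I}$. Suppose that*
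$$f_I(y_I)\le8^{-n}m^{|I|}\quad\text{for all }y\in\mathcal E\text{ and }|I|\ge\varepsilon n.\tag{13}$$
*Then with probability at least $\mathbb P[Y\in\mathcal E]-2^{1-n}$, some $y\in\mathcal E$ has $y_i$ in the $i$th group for all but $\varepsilon n$ indices $i$.*

*Proof.* Draw $Y$ independently of the groups, and insert $Y_i$ at a uniformly random position of the $i$th group. Let $Z$ be the average of $f_{[n]}\mathbf 1_{\mathcal E}$ over the $(m+1)^n$ transversals. Let $\mathbb E_0$ refer to groups of $m+1$ independent samples from $P$. Then
$$\mathbb P[Y\in\mathcal E,\ Z\le2^{-n}]=\mathbb E_0[Z\mathbf 1_{Z\le2^{-n}}]\le2^{-n}.$$
Given $Y\in\mathcal E$, the transversals that use inserted elements exactly on $I$ contribute at most $m^{-|I|}f_I(Y_I)$ to $Z$ in expectation. By (13) and Markov's inequality, those with $|I|\ge\varepsilon n$ contribute more than $2^{-n}$ with probability at most $2^{-n}$. Outside these two events, some transversal in $\mathcal E$ uses fewer than $\varepsilon n$ inserted elements. ∎

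**Proposition 6.6.** *If $c<\infty$ and $\sigma>\sigma_1(c)$, then w.h.p. $\tau_1^0\ge\sqrt\mu/\sigma$.*

*Proof.* Take $a,b$ from part 3 of Lemma 6.1, and $\varphi,\zeta$ from part 1. Choose $\alpha$ with $\sqrt b/\kappa<\alpha<1-a/\sigma$, and fix a small $\varepsilon$. We apply Lemma 6.5 once to each half of the columns of $X$. Both times $\ln m=L-O(1)$, and $\xi_1,\dots,\xi_n$ are fixed signs with sum zero. A set of indices is called balanced if its signs sum to zero.

*The large entries.* Let $n:=2\lfloor S/2\rfloor$. Let $Y\in\{0,1\}^{M\times n}$ have independent rows, where the Bernoulli law of row $i$ is reweighted proportionally to $\mathrm e^{-\varphi(y_i)}$ with $y:=Y\xi/\sqrt\mu$.

By the central limit theorem, the density of a row is bounded and its relative entropy tends to $J(a,b)$. This density is invariant under the transitive group of permutations that preserve or exchange the two sign classes. Shearer's inequality therefore gives, for some $\eta>0$,
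$$\mathbb E\ln f_I(Y_I)\le\frac{|I|}nM\big(J(a,b)+o(1)\big)\le(1-\eta)|I|L.$$
The $M$ independent summands of $\ln f_I(Y_I)$ have bounded exponential moments of both signs. As $2^n=\mathrm e^{o(M)}$, Bernstein's inequality shows that w.h.p. $Y$ satisfies (13).

The following properties also hold w.h.p.

* The vector $z:=(\zeta(y_i))_i$ has bounded entries and satisfies
$$\|y-z\|_1=(a+o(1))M,\qquad\|z\|_2^2=(b+o(1))M,\qquad\textstyle\sum_iz_i=o(M).$$
This is the law of large numbers.
* All balanced $I$ with $|I|\le2\varepsilon n$ satisfy $\|Y_I\xi_I\|_1=O(\sqrt\varepsilon M\sqrt\mu)$. This holds in expectation because the row density is bounded, and simultaneously for all $I$ by Bernstein's inequality.
* We have $\sum_j|\,\|Y_j\|_1-D\,|=o(M\sqrt\mu)$. Indeed, under the Bernoulli law the standardized row sum is asymptotically independent of $y_i$. So every entry of $Y$ has mean $\nu+o(\sqrt\mu/S)$. The fluctuations of the column sums contribute $O(S\sqrt D)=o(M\sqrt\mu)$.

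Let $\mathcal E$ be the set of matrices with all these properties. Apply Lemma 6.5, drop the missing columns, and drop at most as many more to restore the balance. By the coupling, w.h.p. there are $z$ as above and $x\in\{0,\pm1\}^N$ with
$$(1-3\varepsilon)S\le\|x\|_1\le S\quad\text{and}\quad\|Bx/\sqrt\mu-z\|_1\le(a+O(\sqrt\varepsilon))M.$$

*The small entries.* Condition on the first half of the columns and let $n:=2\lceil S/\varepsilon\rceil$. Now let $Y$ have independent Bernoulli entries with
$$\mathbb EY_{ij}=\nu\Big(1+\frac{\xi_jz_i}{\alpha\sqrt\mu}\Big).$$
The log-likelihood ratio of one column has variance $O(L)$ and mean
$$(1+o(1))\frac{\nu\|z\|_2^2}{2\alpha^2\mu}=(1+o(1))\frac b{\alpha^2\kappa^2}L.$$
The absolute deviations of these $n$ ratios from their means have total expectation $O(n\sqrt L)$. Since $b<\alpha^2\kappa^2$, condition (13) holds w.h.p. Also $\sum_j|\,\|Y_j\|_1-D\,|=o(M\sqrt\mu)$ w.h.p., because $\sum_iz_i=o(M)$.

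Put $h:=\alpha S/n$. For balanced $I$, the vector $hY_I\xi_I/\sqrt\mu$ has mean $(|I|/n)z$ and independent entries of variance at most $\varepsilon$. By Bernstein's inequality, w.h.p. all these vectors are within $2\sqrt\varepsilon M$ of their means in the $\ell_1$-norm. As before, Lemma 6.5 and the coupling give a vector $x'$ on the second half of the columns with
$$\|x'\|_1\le\alpha S\quad\text{and}\quad\|Bx'/\sqrt\mu-z\|_1=O(\sqrt\varepsilon)M.$$

For $v:=x-x'$ and $T:=\operatorname{supp}x$ we conclude
$$\|v_{T^c}\|_1+\frac{\sqrt\mu}\sigma\|Av\|_1\le\Big(\alpha+\frac a\sigma+O(\sqrt\varepsilon)\Big)S<\|v_T\|_1$$
if $\varepsilon$ is small. Proposition 2.1 finishes the proof. ∎

*Proof of Theorem 4.4.* If $c<\infty$, combine Propositions 6.4 and 6.6 with $\chi(\mu)\sim\sqrt{2/(\pi\mu)}$.

Let $c=\infty$. Passing to subsequences, we may assume $\mu\to\mu_0\in[0,\infty]$. If $\mu_0=0$, Lemma 6.2 with $n=S$ gives $\tau_1^0\le1+o(1)$ w.h.p., and a standard unit vector gives $\tau_1^0\ge1$.

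Now let $\mu_0>0$. Fix a vector $x$ with $\lfloor S/2\rfloor$ entries equal to $1$, as many equal to $-1$, and all others zero. The coupling changes $Xx$ by $O(S\sqrt D)=o(M\sqrt\mu)$ in expected $\ell_1$-norm. The law of large numbers, together with the Poisson or central limit theorem, gives $\|Ax\|_1=(1+o(1))\chi(\mu)\|x\|_1$ w.h.p. This proves the lower bound on $\tau_1^0$.

For $\mu_0<\infty$ the upper bound is Proposition 6.3 with $S'=S$. For $\mu_0=\infty$, append independent columns until $M/(S\ln(N/S))$ tends to a large finite number $c'$. The assumptions remain valid, and $\tau_1^0$ can only increase. Proposition 6.4 and $\sigma_1(c')\to\sqrt{2/\pi}$ give the upper bound. ∎

## References

[1] H. B. Petersen and P. Jung, "Robust instance-optimal recovery of sparse signals at unknown noise levels," arXiv:2008.08385, 2020.

[2] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

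[3] M. Kabanava and H. Rauhut, "Analysis $\ell_1$-recovery with frames and Gaussian measurements," *Acta Appl. Math.*, 2015.

[4] S. Dirksen, G. Lecué and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073.

[5] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[6] W. Xu and B. Hassibi, "Precise stability phase transitions for $\ell_1$ minimization: a unified geometric framework," *IEEE Trans. Inf. Theory*, 2011.

[7] C. Thrampoulidis, E. Abbasi and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," arXiv:1601.06233.

[8] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[9] B. Bah and J. Tanner, "Vanishingly sparse matrices and expander graphs, with application to compressed sensing," arXiv:1207.3094.

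[10] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[11] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[12] M. Fathi, E. Indrei and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," *Discrete Contin. Dyn. Syst.*, 2016.

[13] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[14] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[16] C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.

[17] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.
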